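# Hardness of Learning Intersections of Halfspaces in Low Dimension: At and Beyond the Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for weakly and improperly learning intersections of $k$ halfspaces in $\mathbb R^N$ when $k$ is much larger than $N$. Tiegel (COLT 2024) showed that very few halfspaces suffice for hardness in high dimension. We show that very few dimensions suffice when there are many halfspaces. Under his assumption, that polynomial-factor GapSVP and SIVP have no $2^{o(n)}$-time quantum algorithms, there is no $\mathrm{poly}(k)$-time learner in dimension $\omega((\log\log k)^2)$.

In the statistical query (SQ) model we obtain tight unconditional bounds. Let $C$ be a large absolute constant and $N\ge C$. For $k\ge N^C$ and margin $k^{-2}$, the SQ complexity is $k^{\Theta(\sqrt N)}$. For margin $\rho$ with $N^C\le 1/\rho\le k\le\rho^{-N}$, we prove an SQ lower bound of $2^{\Omega(\sqrt{N\log k\log(1/\rho)})}$. This matches the running time of the algorithm of Patel and Vempala up to a constant in the exponent.

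The square root can be beaten when accuracy is limited. For $k\ge N^{\log N}$ and integers $1\le a\le\sqrt N/250$, SQ learners with accuracy $k^{-a}$ need $k^{\Omega(N^{1/2+\eta})}$ queries, where $\eta=1/(4\log(250a))$. The proof replaces parallel pancakes by level sets of a secret polynomial, for which the Veronese lift has subquadratic cost.

## 1 Introduction

This paper is about the cost of learning a convex polyhedron from labeled examples, as a function of its number of facets $k$ and the dimension $N$. The learner is *improper*, so it may return any efficiently evaluable hypothesis. In any fixed dimension the problem is easy, since greedy covering solves it in time $k^{O(N)}$ [BEHW89]. We ask whether the exponent must grow with $N$, and how fast.

**Definition 1.** A distribution $D$ on $\mathbb R^N\times\{\pm1\}$ is a *$(k,\rho)$-instance* if there are unit vectors $w_1,\dots,w_k$ such that, almost surely, $\|x\|\le1$ and

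- if $y=+1$, then $\langle w_i,x\rangle\ge\rho$ for all $i$;
- if $y=-1$, then $\langle w_i,x\rangle\le-\rho$ for some $i$.

We call $\rho$ the *margin*. Lower bounds for these instances also apply when no margin is promised. A *weak learner with time $T$* runs in time $T$ and returns a hypothesis that can be evaluated in time $T$. With probability at least $2/3$, its error must be at most $1/2-1/T$.

**Previous hardness results.** Earlier work concentrates on making $k$ small compared to $N$. Klivans and Sherstov [KS09] proved hardness for $k=N^\varepsilon$ from lattice problems. Assumptions on random formulas give $k=\omega(\log N)$ [DS16], and local pseudorandom generators give $k=\omega(1)$ [DV21]. Tiegel [Tie24] obtained the lattice-based bound $N^{\Omega(k/(\log k+\log\log N))}$ for $k=O(\sqrt N)$, which is superpolynomial once $k=\omega(\log\log N)$. He also proved an SQ bound of $N^{\Omega(k)}$ for $k$ up to a small power of $N$. Vardi [Var26] recently obtained lattice-based hardness for sparse halfspaces.

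None of these bounds exceeds $2^{O(N)}$, so none excludes time $\mathrm{poly}(k)$ when $N=O(\log k)$. The bounds of [KS09, Tie24] stop at $2^{\Theta(\sqrt N)}$, because their reductions square the dimension.

On the algorithmic side, Patel and Vempala [PV26, Theorem 1] learn $(k,\rho)$-instances to constant error from samples in time

$$\mathrm{poly}(k,1/\rho)\cdot 2^{O\left(\sqrt{N\log k\log(1/\rho)}\right)}.\tag{1}$$

They give an SQ lower bound of $2^{\Omega(\sqrt N)}$, following [KS07, Tie24]. This leaves open whether $k$ and $\rho$ belong in the exponent at all.

**Hardness assumption, SQ model and main results.** GapSVP asks to estimate the length of a shortest nonzero vector in an $n$-dimensional lattice. SIVP asks for $n$ linearly independent lattice vectors whose maximum length is nearly minimal. We use the assumption of [Tie24].

**Assumption 2.** Neither GapSVP nor SIVP can be approximated within a polynomial factor in quantum time $2^{o(n)}$.

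An SQ algorithm with *accuracy* $\tau$ submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_D\phi$ up to an adversarial error of $\tau$. It may be randomized and must succeed with probability $2/3$. The *SQ complexity* of a class is the least $T$ for which $T$ queries of accuracy $1/T$ suffice to reach error $1/4$.

Logarithms are in base two, and $C$ is a sufficiently large absolute constant. Call $(N,k,\rho)$ *admissible* if $N\ge C$ and $k,1/\rho\ge N^C$. Put

$$L=L(N,k,\rho)=\min\Big\{\sqrt N\log k,\ \ \sqrt{N\log k\log(1/\rho)},\ \ N\log(1/\rho)\Big\}.$$

Our first result is a counterpart of Tiegel's theorem with the roles of $N$ and $k$ exchanged.

**Theorem 3** (see Theorem 11 for the quantitative version). *Let $N=N(k)\le k$ be computable in time $\mathrm{poly}(k)$, with $N=\omega((\log\log k)^2)$. Under Assumption 2, $(k,1/k)$-instances in dimension $N$ have no weak learner with time $\mathrm{poly}(k)$.*

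The reduction reaches lattices of dimension $\Theta(L/\log L)$. For admissible parameters with $\rho=1/k$, this corresponds to a time lower bound of $k^{\Omega(\sqrt N/(\log N+\log\log k))}$. In the SQ model the logarithmic loss disappears.

**Theorem 4.** *Let $(N,k,\rho)$ be admissible and $\tau=2^{-L/10^4}$. Every SQ algorithm with accuracy $\tau$ that learns $(k,\rho)$-instances in dimension $N$ to error $1/2-\tau$ makes at least $1/\tau$ queries.*

In particular, the SQ complexity is superpolynomial in $k$ whenever the dimension tends to infinity, however slowly. When $1/\rho\le k\le\rho^{-N}$, the running time (1) is $2^{O(L)}$. So in this range Theorem 4 matches an existing algorithm in all three parameters.

That algorithm uses individual samples. We also give an SQ algorithm, which matches Theorem 4 when $\log k=\Theta(\log(1/\rho))$.

**Theorem 5.** *For all $N,k\ge1$ and $\rho,\varepsilon\in(0,1/2]$, $(k,\rho)$-instances in dimension $N$ can be learned to error $\varepsilon$ with $T$ queries of accuracy $1/T$, where $T=(k/(\rho\varepsilon))^{O(\sqrt N)}$.*

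Thus, for $N\ge C$ and $k\ge N^C$, the SQ complexity of $(k,k^{-2})$-instances is $k^{\Theta(\sqrt N)}$.

The accuracy in Theorem 5 has an exponent that grows with $N$. Our last result shows that this is necessary for attaining its number of queries.

**Theorem 6.** *Let $a$ be an integer with $1\le a\le\sqrt N/250$, and let $k\ge N^{\log N}$. Every SQ algorithm with accuracy $k^{-a}$ that learns $(k,k^{-2})$-instances in dimension $N$ to error $1/2-k^{-a}$ makes at least*

$$k^{\,\Omega\left(N^{1/2+\eta}\right)}\ \text{ queries},\qquad \eta=\frac1{4\log(250a)}.$$

*The implied constant is absolute.*

Accuracy $k^{-a}$ is the usual SQ proxy for about $k^{2a}$ samples. For any fixed $a$, the exponent in Theorem 6 exceeds the one in Theorem 5 by a power of the dimension.

**Future work.** We do not know whether Theorem 6 is tight. For fixed $a\ge2$, the best upper bound we know is $k^{O(N)}$ queries. We also have no version of Theorem 6 under a standard cryptographic assumption. Finally, it would be interesting to extend Theorem 3 to every unbounded dimension.

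### 1.1 More on Previous Results

Cutting out a slab with a quadratic inequality and then linearizing is the method of [KS09, Tie24]. With one block and modulus two, the instance behind Theorem 4 becomes the parity instance of [PV26, Appendix A]. The same lift produces a square root of the dimension in lower bounds for halfspace range reporting [Afs12].

The reduction for Theorem 3 generates examples by Regev encryption [Reg09], as in [KS09, Var26]. It then packs many coordinates into one integer by Kronecker substitution. Related exchanges of dimension for precision or nondeterminism appear in [AW09, BLP+13, Wil18, Che18].

Theorem 6 needs a tail bound for correlations with a random polynomial. Bounds of this kind over $\mathbb F_2$ appear in [BHL12, SS20]. Our proof adapts the sampling idea of [KLP12].

Theorem 5 uses random cuts after a change of coordinates, an approach taken for learning in [APS26, Lu26] and for low-rank matrices in [Rot14]. Like [Lu26], we normalize using the positive examples only. Like [PV26], we cover the negative examples greedily. The normalization is Lewis's position [Lew78], computed by the iteration of [CP15]. Lu's algorithm also trades samples against time for two halfspaces, whereas Theorem 6 is a lower bound on such a trade-off for many halfspaces.

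## 2 Technical Overview

**Many pancakes in few dimensions.** In a parallel pancakes instance, the label of $u$ depends only on $\langle u,v\rangle$ for a secret $v$. Take $u,v\in\{0,\dots,Q-1\}^b$. The inequality $(\langle u,v\rangle-t)^2\ge1/2$ removes exactly one pancake, and it is linear in the monomials of degree at most two. We obtain $bQ^2$ halfspaces in dimension about $b^2$, with about $Q^b$ secrets. For large $Q$ this is $k^{\Omega(\sqrt N)}$ secrets.

The margin of this instance is $1/\mathrm{poly}(bQ)$. To use more halfspaces at a comparable margin, we take $r$ blocks and test all their inner products with one sum of squares. The dimension grows by a factor $r$, while the numbers of halfspaces and secrets are raised to the power $r$. This gives the middle term of $L$.

**Lower bound based on Assumption 2.** A Regev ciphertext has about $n$ coordinates of $O(\log n)$ bits each. We repack it into $b$ integers of $O((n\log n)/b)$ bits, so that the inner product needed for decryption is one digit of the packed inner product. Once $b=\omega(\log n)$, the preceding construction uses only $k=2^{o(n)}$ halfspaces. Its dimension $b^2$ can then be only slightly larger than $(\log\log k)^2$.

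**Curved pancakes.** To go beyond the square root, we replace $\langle u,v\rangle$ by a secret polynomial $P(u)$ of degree $d$ in $n$ variables. The secret has $\binom{n+d}{d}$ coefficients, while $(P-t)^2$ lies in a space of dimension $\binom{n+2d}{2d}$. When $n$ is a large multiple of $d$, this dimension is smaller than $\binom{n+d}{d}^2$ by a factor exponential in $d$. The reason is that a monomial of degree $2d$ factors in many ways.

We choose $n=\Theta(ad)$ and $d=\Theta(\log N/\log(250a))$, up to rounding. The first choice makes the domain large enough to hide $P$ from queries of accuracy $k^{-a}$. The second makes the saving a power of $N$.

**Comparison to [Tie24].** Tiegel also uses polynomials of higher degree. He keeps the hidden function linear and raises the degree of the test, spending dimension to save halfspaces. We keep the test quadratic and raise the degree of the hidden function, spending halfspaces to save dimension.

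## 3 Preliminaries

**Notation.** The class of instances only grows if we increase $N$, increase $k$ or decrease $\rho$. We use this without comment. For a polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients, so that $\|g^2\|_1\le\|g\|_1^2$.

**Linearization.** Both of our constructions use the following form of the Veronese map.

**Fact 7.** *Let $\mathcal M$ be a set of at most $N$ monomials of degree at most $d$, in variables ranging over $\{0,\dots,Q-1\}$. Put $\Phi(u)=(m(u))_{m\in\mathcal M}/(NQ^d)$. Let $g_1,\dots,g_k\in\operatorname{span}\mathcal M$ satisfy $\|g_i\|_1\le W$ and $|g_i(u)|\ge1/2$ for all $u$. Set $y=+1$ if all $g_i(u)$ are positive, and $y=-1$ otherwise. For any distribution of $u$, the law of $(\Phi(u),y)$ is a $(k,1/(2NQ^dW))$-instance.*

*Proof.* We have $\|\Phi(u)\|\le1$. Let $w_i$ be the coefficient vector of $g_i$, scaled to unit length. Then $\langle w_i,\Phi(u)\rangle$ has the sign of $g_i(u)$ and absolute value at least $1/(2NQ^dW)$. ∎

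**Lemma 8.** *For admissible $(N,k,\rho)$ there are integers $r\ge1$, $b\ge4$ and a power of two $Q$ with*

$$rb\log Q\ge L/800,\qquad \log Q\ge\tfrac1{16}\log\min\{k,1/\rho\},$$

*and a map $\Phi$ from $\mathcal U=(\{0,\dots,Q-1\}^b)^r$ to $\mathbb Q^N$, computable in time $\mathrm{poly}(L)$, with the following property. For every $v\in\mathcal U$, every $F:\mathbb Z\to\{\pm1\}$ and every distribution of $u\in\mathcal U$, the law of $(\Phi(u),F(\langle u,v\rangle))$ is a $(k,\rho)$-instance.*

*Proof.* Put $R=\min\{k,1/\rho\}$ and let $Q$ be the largest power of two not exceeding $R^{1/8}$. Then $\log Q\ge\frac1{16}\log R$. Set

$$r=\min\left\{\left\lfloor\frac{\log k}{\log R}\right\rfloor,\left\lfloor\frac N{64}\right\rfloor\right\},\qquad b=\left\lfloor\tfrac12\sqrt{N/r}\right\rfloor .$$

Then $r\ge1$, $b\ge4$ and $rb\ge\frac14\sqrt{Nr}$. Both $\sqrt{N\log k\log R}$ and $N\log R$ are at least $L$, so

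$$rb\log Q\ge\frac1{64}\min\left\{\sqrt{\tfrac12N\log k\log R},\ \frac{N\log R}{\sqrt{128}}\right\}\ge\frac L{800}.$$

Write $u_j,v_j$ for the blocks of $u,v$. For $t\in\{0,\dots,bQ^2-1\}^r$, let $g_t=1$ if $F(t_1+\dots+t_r)=+1$. Otherwise let

$$g_t(u)=\sum_{j=1}^r\big(\langle u_j,v_j\rangle-t_j\big)^2-\frac12 .$$

This polynomial equals $-1/2$ when the block inner products equal $t$, and is at least $1/2$ elsewhere on $\mathcal U$. Hence $F(\langle u,v\rangle)=+1$ exactly when all $g_t(u)$ are positive.

There are $(bQ^2)^r\le R^r\le k$ polynomials. They use only monomials of degree at most two within a single block. These number at most $3rb^2\le N$ and do not depend on $v$ or $F$. Also $\|g_t\|_1\le4rb^2Q^4+1\le2NQ^4$. Fact 7 gives margin $1/(4N^2Q^6)\ge1/R\ge\rho$. The running time follows from $L\ge\sqrt N\log R$. ∎

**Learning with errors.** Let $q$ be the least prime with $q\ge n^4$. In the problem $\mathrm{LWE}_n$ we receive a matrix $B\in\mathbb Z_q^{n^2\times(n+1)}$ and must distinguish two cases.

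- *Null:* $B$ is uniform.
- *Planted:* $B=(A\mid As+e)$, where $A$ and $s\in\mathbb Z_q^n$ are uniform. The entries of $e$ are independent Gaussians with density proportional to $\exp(-\pi t^2/(9n))$, rounded to integers.

**Fact 9** ([Reg09]; see [Pei16, Theorem 4.2.4]). *A time-$T$ distinguisher for $\mathrm{LWE}_n$ with advantage at least $1/2$ yields quantum algorithms that approximate GapSVP and SIVP in dimension $n$ within a factor $\tilde O(n^{4.5})$, in time $\mathrm{poly}(n,T)$.*

**SQ lower bounds.** We use the standard criterion of [BFJ+94, FGR+17], proved for completeness in Appendix A.1.

**Lemma 10.** *Let $\mathcal D$ be a finite indexed family of distributions. Let $D_0$ be a distribution under which $y$ is uniform and independent of $x$. Suppose that for every query $\phi$, at most a $\delta$ fraction of $D\in\mathcal D$ satisfy $|\mathbb E_D\phi-\mathbb E_{D_0}\phi|>\tau$. Then learning $\mathcal D$ to error $1/2-\tau$ with accuracy $\tau$ requires at least $2/(3\delta)-1$ queries.*

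## 4 Hardness Under Lattice Assumptions

We prove the following reduction and then deduce Theorem 3.

**Theorem 11.** *Let $(N,k,\rho)$ be admissible, and let $n$ be a sufficiently large integer with $n\le L/(32000\log L)$. Suppose $(k,\rho)$-instances in dimension $N$ have a weak learner with time $T\le2^n$. Then GapSVP and SIVP in dimension $n$ can be approximated within $\tilde O(n^{4.5})$ in quantum time $\mathrm{poly}(T,L)$.*

*Proof.* By Fact 9, it suffices to build a distinguisher for $\mathrm{LWE}_n$. Let $B$ be its input, and take $r,b,Q,\Phi$ from Lemma 8.

**The reduction.** To generate an example, draw $\xi\in\{0,1\}^{n^2}$ and $\mu\in\{0,1\}$ uniformly. Set $y=(-1)^\mu$ and

$$z=B^\top\xi+(0,\dots,0,\mu\lfloor q/2\rfloor)\bmod q\ \in\{0,\dots,q-1\}^{n+1}.$$

Let $\beta=(n+1)q^2\le n^{10}$ and $\ell=\lfloor\log Q/\log\beta\rfloor$. With $R=\min\{k,1/\rho\}$, we have $n\le L\le N\log R$. Admissibility gives

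$$\log\beta\le10\log L\le10(\log N+\log\log R)\le\tfrac1{16}\log R\le\log Q .$$

Hence $\ell\ge\log Q/(20\log L)$, and $rb\ell\ge L/(16000\log L)\ge n+1$.

Pad $z$ with zeros and index it by triples $(j,i,h)\in[r]\times[b]\times\{0,\dots,\ell-1\}$. Define $u\in\mathcal U$ by

$$u_{ji}=\sum_h z_{jih}\,\beta^h<Q .$$

The example is $(\Phi(u),y)$.

Run the learner on independent examples. Estimate the error of its hypothesis on $100T^2$ fresh examples, and answer "planted" if the estimate is at most $1/2-5/(8T)$. Any call to the learner or hypothesis that exceeds time $T$ is stopped and given a default output. The total time is $\mathrm{poly}(T,L)$. By Hoeffding's inequality, the estimate is within $1/(4T)$ of the true error with probability at least $0.99$.

**The planted distribution is a $(k,\rho)$-instance.** With probability $1-o(1)$, all entries of $e$ have absolute value at most $n$. Fix such an input. Let $\bar s\in\{0,\dots,q-1\}^{n+1}$ represent $(-s,1)$. For every example,

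$$\langle z,\bar s\rangle\equiv\langle\xi,e\rangle+\mu\lfloor q/2\rfloor\pmod q,\qquad|\langle\xi,e\rangle|\le n^3<q/8 .$$

So the integer $\langle z,\bar s\rangle$ determines $y$.

Pad and index $\bar s$ in the same way as $z$, and put $v_{ji}=\sum_h\bar s_{jih}\,\beta^{\ell-1-h}$. Then $v\in\mathcal U$ and

$$\langle u,v\rangle=\sum_{p=0}^{2\ell-2}c_p\beta^p,\qquad c_p=\sum_{j,i}\ \sum_{h-h'=p-\ell+1}z_{jih}\,\bar s_{jih'} .$$

Each of the $n+1$ original coordinates of $z$ occurs at most once in $c_p$. Therefore $0\le c_p<\beta$, and the $c_p$ are the base-$\beta$ digits of $\langle u,v\rangle$. Since $c_{\ell-1}=\langle z,\bar s\rangle$, the label is a function of $\langle u,v\rangle$.

By Lemma 8, the learner receives a $(k,\rho)$-instance. We therefore answer "planted" with probability at least $2/3-0.01-o(1)$.

**The null distribution.** For uniform $B$, the maps $\xi\mapsto B^\top\xi$ form a universal hash family. By the leftover hash lemma, the total variation distance of $B^\top\xi$ from uniform has expectation at most $\sqrt{q^{n+1}/2^{n^2}}$ over $B$. With probability $1-o(1)$, it is at most $2^{-2n}$.

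For such $B$, both conditional laws of $z$ given $y$ are within $2^{-2n}$ of uniform. Every hypothesis then has error at least $1/2-2^{-2n}\ge1/2-1/(4T)$. We answer "planted" with probability at most $0.01+o(1)$, so the advantage exceeds $1/2$. ∎

*Proof of Theorem 3.* Suppose such a learner exists. By padding with zeros, it also works in dimension $N'=\min\{N(k),\lfloor\log k\rfloor\}$. For large $k$, the triple $(N',k,1/k)$ is admissible and has $L=\sqrt{N'}\log k\le\log^2k$. Thus

$$\frac L{\log L}\ge\frac{\sqrt{N'}\log k}{2\log\log k}=\omega(\log k).$$

Given $n$, search for the least power of two $k$ for which the triple is admissible and $L/(32000\log L)\ge n$. For every fixed $\varepsilon>0$, the value $2^{\lceil\varepsilon n\rceil}$ qualifies once $n$ is large. Hence $k=2^{o(n)}$. The search and the algorithms of Theorem 11 take time $2^{o(n)}$, contradicting Assumption 2. ∎

## 5 SQ Hardness

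### 5.1 Flat pancakes

*Proof of Theorem 4.* Take $r,b,Q,\Phi$ from Lemma 8. Let $F(t)=+1$ if $t\bmod Q<Q/2$, and $F(t)=-1$ otherwise. For each $v\in\mathcal U$ whose first coordinate is $1$, put $f_v(u)=F(\langle u,v\rangle)$. Let $D_v$ be the law of $(\Phi(u),f_v(u))$ for uniform $u$. This gives $Q^{rb-1}\ge2^{L/1100}$ instances with parameters $(k,\rho)$.

We claim that the functions $f_v$ are orthonormal. Suppose $v$ and $v'$ differ in coordinate $i$. Since $Q$ is a power of two, some integer $\lambda$ satisfies $\lambda(v'_i-v_i)\equiv Q/2\pmod Q$. Add $\lambda$ to coordinate $i$ of $u$ and subtract $\lambda v_i$ from its first coordinate, both modulo $Q$. This bijection preserves $f_v$ and negates $f_{v'}$, which proves the claim.

Let $D_0$ have the same $x$-marginal and an independent uniform label. For a query $\phi$,

$$\mathbb E_{D_v}\phi-\mathbb E_{D_0}\phi=\mathbb E_u[f_v(u)h(u)],\qquad h(u)=\tfrac12\big(\phi(\Phi(u),1)-\phi(\Phi(u),-1)\big).$$

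By Bessel's inequality, at most $\tau^{-2}$ of these differences exceed $\tau$ in absolute value. Lemma 10 applies with $\delta=\tau^{-2}2^{-L/1100}\le\tau^7$ and gives at least $1/\tau$ queries. ∎

### 5.2 Curved pancakes

For Theorem 6, the number of queries may be far larger than the domain, so orthogonality is not enough. We use a tail bound instead. For a prime $q$, write $\omega=e^{2\pi\mathrm i/q}$.

**Lemma 12.** *Let $q\ge2d$ be prime and $1\le\ell\le n$. Let $P$ be a uniformly random polynomial of degree at most $d$ in $n$ variables over $\mathbb F_q$. For every $h:\mathbb F_q^n\to\mathbb C$ with $|h|\le1$,*

$$\Pr_P\Big[\,\big|\mathbb E_u\,h(u)\,\omega^{P(u)}\big|\ge10\,q^{1-\ell/2}\Big]\le2\,q^{\,1-\binom{n-\ell+d}{d}} .$$

*Proof.* Put $\sigma=10q^{1-\ell/2}$, $f_P=h\,\omega^P$ and $m_P=\mathbb Ef_P$. Call $P$ *heavy* if $|m_P|\ge\sigma$. For a subspace $H$ of dimension $\ell$, put $m_{P,H}(u)=\mathbb E_{z\in H}f_P(u+z)$. Call $P$ *aligned with $H$* if it is heavy and

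$$|m_{P,H}(u)-m_P|\le\frac\sigma{2q}\tag{2}$$

for at least a $4/5$ fraction of all $u$.

**Many heavy polynomials are aligned with one subspace.** For uniform $H$, a fixed nonzero vector lies in $H^\perp$ with probability at most $q^{-\ell}$. Parseval's identity gives

$$\mathbb E_{H,u}|m_{P,H}(u)-m_P|^2=\sum_{\xi\ne0}|\widehat{f_P}(\xi)|^2\Pr[\xi\in H^\perp]\le q^{-\ell}.$$

Since $\sigma/(2q)=5q^{-\ell/2}$, condition (2) fails with probability at most $1/25$ over $(H,u)$. By Markov's inequality, each heavy $P$ is aligned with at least $4/5$ of all $H$. We can therefore fix an $H$ with which at least half of the heavy polynomials are aligned.

**Few polynomials are aligned with a fixed subspace.** Choose $n-\ell$ independent linear forms that vanish on $H$. Let $G$ be the additive group of polynomials of degree at most $d$ in these forms. It has $q^{\binom{n-\ell+d}{d}}$ elements, each constant on every coset of $H$.

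Suppose $P,P'$ are aligned with $H$ and $P-P'\in G$. Then

$$m_{P,H}(u)=\omega^{(P-P')(u)}\,m_{P',H}(u)\quad\text{for all }u .$$

For at least $3/5$ of all $u$, both polynomials satisfy (2). At such a point, $m_{P,H}(u)$ is nonzero, and its argument is within $\arcsin(1/(2q))\le\pi/(4q)$ of that of $m_P$. The same holds for $P'$. So $\omega^{(P-P')(u)}$ lies in a fixed arc of length $\pi/q$, which contains at most one $q$-th root of unity.

Thus $P-P'$ takes a single value on at least $3/5$ of the domain. By the Schwartz–Zippel lemma, a nonconstant polynomial takes any value on at most a $d/q\le1/2$ fraction. Hence $P-P'$ is constant.

Each coset of $G$ therefore contains at most $q$ aligned polynomials. The fraction of heavy polynomials is at most $2q/|G|$. ∎

*Proof of Theorem 6.* Set

$$d=\left\lfloor\frac{\log N}{2\log(250a)}\right\rfloor,\qquad\ell=16ad .$$

The assumptions give $N\ge250^2$ and $1\le d\le(\log N)/15$. Let $n$ be the largest integer with $\binom{n+1+2d}{2d}\le N$. Since $\binom{163ad}{2d}\le(250a)^{2d}\le N$, we have $n\ge160ad=10\ell$.

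As $k^{1/(20d)}\ge2$, Bertrand's postulate provides a prime $q$ with

$$k^{1/(5d)}\le q\le k^{1/(4d)} .$$

In particular, $q\ge N^3\ge\max\{10,2d\}$.

Fix a function $\chi:\mathbb F_q\setminus\{0\}\to\{\pm1\}$ that takes each value equally often. For a polynomial $P$ of degree at most $d$ in $n$ variables, draw $(u_0,u)\in\mathbb F_q\times\mathbb F_q^n$ uniformly subject to $u_0+P(u)\ne0$. Let $D_P$ be the law of

$$\big(\Phi(u_0,u),\ \chi(u_0+P(u))\big).$$

Here $\mathbb F_q$ is identified with $\{0,\dots,q-1\}$, and $\Phi$ is the map of Fact 7 for all monomials of degree at most $2d$ in $n+1$ variables. There are at most $N$ such monomials by the choice of $n$.

**Each $D_P$ is a $(k,k^{-2})$-instance.** Lift the coefficients of $P$ to $\{0,\dots,q-1\}$, obtaining an integer polynomial $\tilde P$. On the grid,

$$0\le u_0+\tilde P(u)<2Nq^{d+1}\le2N\sqrt k\le k .$$

For each integer $0\le t<2Nq^{d+1}$ whose residue is nonzero and has $\chi$-value $-1$, take

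$$g_t=\big(u_0+\tilde P(u)-t\big)^2-\tfrac12 .$$

On the support of $D_P$, the label is $+1$ exactly when all $g_t$ are positive. There are at most $k$ of these polynomials, and $\|g_t\|_1\le(4N\sqrt k)^2+1\le17N^2k$. Fact 7 gives margin at least

$$\frac1{34N^3q^{2d}k}\ge\frac1{34N^3k^{3/2}}\ge k^{-2}.$$

**A query distinguishes few secrets.** Under $D_0$, let $u_0$, $u$ and $y$ be independent and uniform, with $x=\Phi(u_0,u)$. The density of $D_P$ relative to $D_0$ is $\psi_y(u_0+P(u))$, where

$$\psi_y(t)=\frac{2q}{q-1}\,\mathbf 1[t\ne0,\ \chi(t)=y].$$

Each $\psi_y$ is nonnegative and has mean one. Hence $\psi_y(t)=1+\sum_{j\ne0}\widehat{\psi_y}(j)\omega^{jt}$ with $|\widehat{\psi_y}(j)|\le1$. For a query $\phi$, it follows that

$$\mathbb E_{D_P}\phi-\mathbb E_{D_0}\phi=\sum_{j\ne0}\mathbb E_u\,h_j(u)\,\omega^{jP(u)},\qquad h_j(u)=\mathbb E_{u_0,y}\Big[\widehat{\psi_y}(j)\,\omega^{ju_0}\phi(\Phi(u_0,u),y)\Big].$$

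The functions $h_j$ are bounded by one and do not depend on $P$. If $P$ is uniform, so is $jP$.

Put $K=\binom{n-\ell+d}{d}$. Apply Lemma 12 and take a union bound over $j$. For all but a $\delta=2q^{2-K}$ fraction of $P$,

$$|\mathbb E_{D_P}\phi-\mathbb E_{D_0}\phi|\le10\,q^{2-\ell/2}\le q^{3-8ad}\le q^{-5ad}\le k^{-a}.$$

**The lift is subquadratic.** We have $n-\ell\ge0.9n$ and $2+2d\le n/40$. By the maximality of $n$,

$$K\ge\frac{(0.9n)^d}{d!},\qquad N<\binom{n+2+2d}{2d}\le\frac{(1.025n)^{2d}}{(2d)!}.$$

Using $\binom{2d}{d}\ge4^d/(2d+1)$, we get

$$\frac{K^2}N\ge\binom{2d}{d}\left(\frac{0.9}{1.025}\right)^{2d}\ge\frac{3^d}{2d+1}.$$

In particular, $K\ge\sqrt N\ge250$. Lemma 10 shows that the number of queries is at least

$$\tfrac13q^{K-2}-1\ge q^{K/2}\ge k^{K/(10d)} .$$

Finally,

$$\frac K{10d}\ge\sqrt N\cdot\frac{3^{d/2}}{10d\sqrt{2d+1}}=\Omega\big(\sqrt N\cdot2^{d/2}\big)=\Omega\big(N^{1/2+\eta}\big).\qquad∎$$

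## 6 A Matching SQ Algorithm

Write $D_\pm(S)=\Pr_D[x\in S,\ y=\pm1]$. For a set $S$, a number $\lambda\in(0,1/2]$ and a positive definite matrix $M$, define

$$\Gamma(M)=\lambda I+\int_S\frac{xx^\top}{\|M^{-1/2}x\|}\,dD_+(x).$$

The next lemma, proved in Appendix A.2, computes an approximate Lewis position for the positive examples in $S$.

**Lemma 13.** *With $O(N^2\log(1/\lambda))$ queries of accuracy $\lambda/(20N)$, one can find $M\succ0$ such that $\frac12M\preceq\Gamma(M)\preceq2M$.*

*Proof of Theorem 5.* Set

$$m=\left\lceil5\sqrt N\ln\frac{16k}{\varepsilon^2\rho}\right\rceil,\qquad\zeta=\frac{2^{-m}\varepsilon}{16k},\qquad\lambda=(\varepsilon\rho\zeta)^2 .$$

**The algorithm.** To *cut* a set $S$, compute $M$ by Lemma 13, draw a fresh standard Gaussian vector $z$, and replace $S$ by

$$S'=S\cap\{x:\langle z,M^{-1/2}x\rangle\ge0\}.$$

Start with $U=\emptyset$ and perform $\lceil3\cdot2^m/\zeta^2\rceil$ rounds. In each round, obtain a set $S$ by cutting $\mathbb R^N$ successively $m$ times. With one query of accuracy $\varepsilon\zeta/2$, estimate

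$$Z=D_-(S\setminus U)-\tfrac2\varepsilon D_+(S)$$

to within $\zeta$. If the estimate is at least $2\zeta$, add $S$ to $U$. At the end, predict $-1$ on $U$ and $+1$ elsewhere. The number of queries and the inverse accuracy are both $(k/(\rho\varepsilon))^{O(\sqrt N)}$.

**The effect of one cut.** Fix one of the normals $w=w_i$, and let $Y(S)=\int_S\langle w,x\rangle\,dD_+$. Call the cut *lucky* if $\langle z,M^{1/2}w\rangle\le0$. This has probability exactly $1/2$, whatever happened before.

By rotational invariance, a lucky cut keeps a point $x\in S$ with probability

$$\frac12-\frac1\pi\arcsin\frac{\langle w,x\rangle}{\|M^{1/2}w\|\,\|M^{-1/2}x\|}.\tag{3}$$

Positive examples have $\langle w,x\rangle>0$, and $\arcsin t\ge t$ for $t\in[0,1]$. Therefore

$$\mathbb E[Y(S')\mid\text{lucky}]\le\frac{Y(S)}2-\frac J{\pi\|M^{1/2}w\|},\qquad J=\int_S\frac{\langle w,x\rangle^2}{\|M^{-1/2}x\|}\,dD_+ .$$

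Lemma 13 gives

$$\|M^{1/2}w\|^2\le2(J+\lambda),\qquad\int_S\|M^{-1/2}x\|\,dD_+\le\operatorname{tr}\big(M^{-1}\Gamma(M)\big)\le2N .$$

By Cauchy–Schwarz, $Y(S)^2\le2NJ$. If $J\ge\lambda$, the subtracted term is at least $\sqrt J/(2\pi)\ge Y(S)/(10\sqrt N)$. If $J<\lambda$, then $Y(S)/(10\sqrt N)\le\sqrt\lambda/2$. In both cases,

$$\mathbb E[Y(S')\mid\text{lucky}]\le\frac12\left(1-\frac1{5\sqrt N}\right)Y(S)+\frac{\sqrt\lambda}2 .\tag{4}$$

**The effect of one round.** Call a round *active* if it begins with $D_-(U^c)>\varepsilon/2$. In an active round, some normal $w$ satisfies $D_-(\{\langle w,x\rangle<0\}\setminus U)\ge\varepsilon/(2k)$.

Condition on all $m$ cuts being lucky for this $w$, an event of probability $2^{-m}$. Since each cut is lucky with conditional probability $1/2$, this is the same as conditioning the cuts one at a time.

By (3), each cut keeps a point with $\langle w,x\rangle<0$ with probability at least $1/2$. Hence $\mathbb E\,D_-(S\setminus U)\ge8\zeta$. Iterating (4) from $Y(\mathbb R^N)\le1$ gives

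$$\rho\,\mathbb E\,D_+(S)\le\mathbb E\,Y(S)\le2^{-m}e^{-m/(5\sqrt N)}+\sqrt\lambda\le2\varepsilon\rho\zeta .$$

So $\mathbb EZ\ge4\zeta$. As $Z\le1$, we have $Z\ge3\zeta$ with conditional probability at least $\zeta$. An active round therefore adds its set with probability at least $2^{-m}\zeta$.

**The final error.** Every added set has $Z\ge\zeta$. It increases $D_-(U)$ by at least $\zeta$, and increases $D_+(U)$ by at most $\varepsilon/2$ times the increase in $D_-(U)$. Thus at most $1/\zeta$ sets are added, and $D_+(U)\le\varepsilon/2$ throughout.

The expected number of active rounds is at most $2^m/\zeta^2$. By Markov's inequality, some round is inactive with probability at least $2/3$. In that case the final error is $D_+(U)+D_-(U^c)\le\varepsilon$. ∎

The same covering loop can instead try the halfspaces $\{\langle w,x\rangle<0\}$ for all $w$ in a $\rho/2$-net of the sphere. For constant $\varepsilon$ and $\rho=k^{-2}$, this uses $k^{O(N)}$ queries of accuracy $\Omega(1/k)$, which is the upper bound mentioned in the introduction.

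## A Missing Lemmas

### A.1 Missing Lemma for SQ Hardness

*Proof of Lemma 10.* For each $D$, use the oracle that returns $\mathbb E_{D_0}\phi$ whenever this is a legal answer, and $\mathbb E_D\phi$ otherwise. Suppose the algorithm makes at most $T$ queries. Fix its random coins and run it with the answers $\mathbb E_{D_0}\phi$. This determines at most $T$ queries and a hypothesis $h$. Add the query $y\,h(x)$, whose mean under $D_0$ is zero.

For all but a $(T+1)\delta$ fraction of $D$, each of these queries has mean within $\tau$ of its mean under $D_0$. For such $D$, the actual run returns $h$, and $h$ has error at least $1/2-\tau/2$, so the algorithm fails. Averaging over the coins gives $(T+1)\delta\ge2/3$. ∎

### A.2 Missing Lemma for the SQ Algorithm

*Proof of Lemma 13.* For positive definite $M,M'$, let $\operatorname{dist}(M,M')$ be the least $t\ge0$ with $e^{-t}M\preceq M'\preceq e^tM$. This is a metric. If $M'\preceq e^tM$ with $t\ge0$, then $\|M'^{-1/2}x\|\ge e^{-t/2}\|M^{-1/2}x\|$ for all $x$, so $\Gamma(M')\preceq e^{t/2}\Gamma(M)$. By symmetry,

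$$\operatorname{dist}(\Gamma(M),\Gamma(M'))\le\tfrac12\operatorname{dist}(M,M').$$

Let $M_0=I$, and let $M_{i+1}$ be a symmetric entrywise estimate of $\Gamma(M_i)$. Suppose inductively that $0\prec M_i\preceq4I$. The integrand defining $\Gamma(M_i)$ then has operator norm at most $2$. One query per entry estimates that entry within $\lambda/(10N)$, so the operator norm error is at most $\lambda/10$. Since $\Gamma(M_i)\succeq\lambda I$,

$$0.9\,\Gamma(M_i)\preceq M_{i+1}\preceq1.1\,\Gamma(M_i)\preceq4I .$$

This continues the induction and gives $\operatorname{dist}(M_{i+1},\Gamma(M_i))\le0.11$.

Put $t_i=\operatorname{dist}(M_i,\Gamma(M_i))$. The triangle inequality yields $t_{i+1}\le0.11+\frac12(t_i+0.11)$. Also $t_0\le\ln(1/\lambda)$, because $\lambda I\preceq\Gamma(I)\preceq\frac32I$. Hence $t_i\le0.33+2^{-i}\ln(1/\lambda)$, which is at most $\ln2$ after $O(\log(1/\lambda))$ steps. ∎
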